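# Convergence of SCA-ADMM Methods for Energy Efficiency Fairness: A Short Proof of a Corrected Theorem and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen, Vu, Juntti and Tran proposed two distributed algorithms for max-min energy efficiency in the multicell downlink. Their main theorem asserts that, for a sufficiently large penalty parameter, the augmented Lagrangian decreases monotonically and therefore converges. We show that the theorem is false as stated, and give a short proof of a corrected version. For the first algorithm, the inner loop converges for every penalty, and the outer objective converges when the subproblems are solved exactly. For the second, the augmented Lagrangian converges if the consensus residuals are square summable and the linearized denominators stay bounded away from zero. Two fixed networks show that a large penalty alone is insufficient. In one, monotonicity fails for both algorithms under the original initialization. In the other, the second algorithm oscillates forever for a suitable initialization and choice among tied minimizers.**

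***Index Terms*—Energy efficiency, max-min fairness, successive convex approximation, alternating direction method of multipliers, convergence analysis.**

## I. Introduction

Maximizing the smallest energy efficiency (EE) among interfering base stations (BSs) is a nonconvex problem. Nguyen *et al.* [1] treated it without a central node by combining successive convex approximation (SCA) [2] with the alternating direction method of multipliers (ADMM) [3]. Their Algorithm 1 runs the ADMM to convergence on each convex approximation. Their Algorithm 2 renews the approximation after every ADMM iteration.

The main theoretical result of [1] consists of its Lemmas 1 and 2 and Remark 3. It says that the augmented Lagrangian of either algorithm decreases and converges once the penalty exceeds a threshold determined by the problem data. The argument follows [4] and requires that multiplier increments be bounded by primal increments. In [1] this bound is derived from Lipschitz continuity of the indicator function of a constraint set. That function is not Lipschitz, and its subgradients are unbounded at boundary points.

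The underlying obstacle is known. Sun and Sun [5] explain why the usual descent argument fails when the last ADMM block is constrained. Lin *et al.* [6] prove convergence for a fixed prox-regular constraint set under a subtransversality condition, and show that convergence can fail when the condition is weakened. These general results do not decide the claim of [1], where the sets have a special form and, in Algorithm 2, change at every iteration.

We show that the claim is false, so it cannot be proved at its stated strength. Our results are as follows.

- The convergence conclusion of [1] for Algorithm 1 holds for every penalty. As in [1], the outer loop uses exact subproblem solutions (Theorem 1).
- For Algorithm 2, with denominators bounded away from zero, the augmented Lagrangian converges if the residuals are square summable. This covers every run on which the multiplier bound and the penalty threshold of [1] hold (Theorem 2).
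- Monotonicity can fail for both algorithms at all large penalties (Proposition 1). Convergence of Algorithm 2 can also fail at all large penalties, for a suitable initialization and choice among minimizers (Proposition 2).

The positive results use established ideas. Theorem 1 specializes the Douglas–Rachford and partial inverse arguments of [7], [8], together with the monotonicity argument of [2]. Lemma 1 retains the three-step accounting of [1], [4], but one strong convexity inequality replaces the subgradient calculations in both appendices of [1]. The telescoping lower bound in Theorem 2 is a device used in [9]. To our knowledge, the two counterexamples are new.

Sections II and III describe the problem and the algorithms. Section IV presents the convergence analysis, and Section V concludes.

*Notation:* Norms are Euclidean and logarithms are natural. The projection onto a closed convex set $\mathcal X$ is $\operatorname{proj}_{\mathcal X}$. We write $\Delta\mathbf x^l=\mathbf x^{l+1}-\mathbf x^l$. A bar marks a value at the linearization point, and $(\cdot)^*$ is complex conjugation.

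## II. System Model and Problem Formulation

There are $B$ BSs, each with $N$ antennas and $K$ single-antenna users. User $k$ of BS $b$ is denoted by $b_k$. Its beamformer is $\mathbf w_{b_k}$, and its channel from BS $i$ is the row vector $\mathbf h_{i,b_k}$. The noise power $\sigma^2$, amplifier efficiency $\epsilon$, circuit power $P_0$ and power budgets $P_b$ are positive.

The distributed formulation of [1] gives BS $b$ the constraints

$$\eta_b\le z_b^2/t_b,\qquad g_{b_k}\le|\mathbf h_{b,b_k}\mathbf w_{b_k}|^2/q_{b_k},\tag{1a}$$

$$z_b^2\le\textstyle\sum_k\log(1+g_{b_k}),\tag{1b}$$

$$\textstyle\sum_k\|\mathbf w_{b_k}\|^2\le P_b,\qquad t_b\ge P_0+\frac1\epsilon\sum_k\|\mathbf w_{b_k}\|^2,\tag{1c}$$

$$\tau_{b,i_j}\ge\textstyle\sum_k|\mathbf h_{b,i_j}\mathbf w_{b_k}|^2\quad(i\ne b),\tag{1d}$$

$$q_{b_k}\ge\sigma^2+\textstyle\sum_{j\ne k}|\mathbf h_{b,b_k}\mathbf w_{b_j}|^2+\sum_{i\ne b}\tau'_{b_k,i}.\tag{1e}$$

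Let $\mathbf s$ collect all variables, and let $\mathbf x$ be the subvector of the shared variables $\eta_b,\tau,\tau'$. The consensus subspace $\mathcal V$ is defined by $\eta_1=\dots=\eta_B$ and $\tau_{b,i_j}=\tau'_{i_j,b}$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and $\Pi^\perp=I-\Pi$. Let $\mathbf e\in\mathcal V$ have ones in the EE coordinates $\eta_b$ and zeros elsewhere. The problem is to maximize $\langle\mathbf e,\mathbf x\rangle$ subject to (1) and $\mathbf x\in\mathcal V$.

Only (1a) is nonconvex. Index its inequalities by $j$ and write them as $\alpha_j\le|p_j|^2/m_j$, where $\alpha_j,p_j,m_j$ are linear in $\mathbf s$. With $\beta_j=p_j/m_j$, linearization at $\bar{\mathbf s}$ gives the affine constraint

$$G_j(\mathbf s;\bar{\mathbf s})\triangleq\alpha_j-2\Re(\bar\beta_j^*p_j)+|\bar\beta_j|^2m_j\le0 .$$

These constraints and (1b)–(1e) define a closed convex set $\mathcal S(\bar{\mathbf s})$. For $m_j>0$, completing the square yields

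$$G_j(\mathbf s;\bar{\mathbf s})=G_j(\mathbf s;\mathbf s)+m_j|\beta_j-\bar\beta_j|^2,\qquad G_j(\mathbf s;\mathbf s)=\alpha_j-\frac{|p_j|^2}{m_j}.\tag{2}$$

Hence any $\mathbf s\in\mathcal S(\bar{\mathbf s})$ with positive denominators satisfies (1) and belongs to $\mathcal S(\mathbf s)$.

## III. The Decentralized Algorithms

### A. Updates and Assumptions

For a penalty $c>0$, the augmented Lagrangian is

$$\mathcal L(\mathbf x,\mathbf y,\boldsymbol\lambda)=-\langle\mathbf e,\mathbf x\rangle+\langle\boldsymbol\lambda,\mathbf x-\mathbf y\rangle+\tfrac c2\|\mathbf x-\mathbf y\|^2,\qquad\mathbf y\in\mathcal V .$$

Write $\mathcal L^l=\mathcal L(\mathbf x^l,\mathbf y^l,\boldsymbol\lambda^l)$ and $\mathbf r^l=\mathbf x^l-\mathbf y^l$. Both algorithms iterate

$$\mathbf y^{l+1}=\Pi(\mathbf x^l+\boldsymbol\lambda^l/c),\tag{3a}$$

$$\mathbf s^{l+1}\in\arg\min_{\mathbf s\in\mathcal S^{l+1}}\mathcal L(\mathbf x,\mathbf y^{l+1},\boldsymbol\lambda^l),\tag{3b}$$

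$$\boldsymbol\lambda^{l+1}=\boldsymbol\lambda^l+c\,\mathbf r^{l+1}.\tag{3c}$$

*Algorithm 1* keeps $\mathcal S^{l+1}=\mathcal S(\bar{\mathbf s})$ fixed in its inner loop. Its outer loop replaces $\bar{\mathbf s}$ by a solution of

$$\max\{\langle\mathbf e,\mathbf x\rangle:\mathbf s\in\mathcal S(\bar{\mathbf s}),\ \mathbf x\in\mathcal V\}.\tag{4}$$

*Algorithm 2* takes $\mathcal S^{l+1}=\mathcal S(\mathbf s^l)$.

The first linearization point is feasible, meaning that it satisfies (1) with matching $\tau=\tau'$. For Algorithm 2 we assume that $q^l_{b_k}\ge q_{\min}>0$ along the run, which [1] leaves implicit. This is automatic if the natural constraints $\tau'\ge0$ are added to (1). All our results hold with or without those constraints.

### B. Projection Form

Let $\mathcal X^l$ be the image of $\mathcal S^l$ under $\mathbf s\mapsto\mathbf x$. This convex set is closed. Indeed, lowering $q$ and $t$ to their bounds in (1e) and (1c) preserves feasibility, and then $\mathbf s$ is bounded whenever $\mathbf x$ is.

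Put $\mathbf n^l=(\mathbf e-\boldsymbol\lambda^l)/c$ and $\mathbf a^l=\mathbf x^l+\mathbf n^l$. By (3c), $\mathbf r^{l+1}=\mathbf n^l-\mathbf n^{l+1}$ and $\mathbf a^{l+1}=\mathbf y^{l+1}+\mathbf n^l$. The objective of (3b) is $\frac c2\|\mathbf x-\mathbf a^{l+1}\|^2$ plus a constant. Thus

$$\mathbf a^{l+1}=\Pi\mathbf x^l+\Pi^\perp\mathbf n^l+\mathbf e/c,\qquad\mathbf x^{l+1}=\operatorname{proj}_{\mathcal X^{l+1}}\mathbf a^{l+1}.\tag{5}$$

In particular, $\mathbf x^{l+1}$ is unique. The other entries of $\mathbf s^{l+1}$ need not be, and [1] prescribes no rule for choosing them.

## IV. Convergence Analysis

The claim of [1] is that, for a constant $d$ depending on the problem data,

$$\mathcal L^{l+1}-\mathcal L^l\le\Big(\frac{d^2}c-\frac c2\Big)\|\Delta\mathbf x^l\|^2-\frac c2\|\Delta\mathbf y^l\|^2-\delta^l,\tag{6}$$

where $\delta^l=0$ for Algorithm 1 and $\delta^l\ge0$ for Algorithm 2. It is concluded there that $\mathcal L^l$ decreases and converges whenever $c>\sqrt2\,d$. We first prove the corrected statements and then return to this claim.

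### A. Convergence of Algorithm 1

**Theorem 1.** *For every $c>0$, the inner iterates $(\mathbf x^l,\mathbf y^l,\boldsymbol\lambda^l)$ of Algorithm 1 converge. The common limit $\mathbf x^\circ$ of $\mathbf x^l$ and $\mathbf y^l$ is optimal for (4), and $\mathcal L^l\to-\langle\mathbf e,\mathbf x^\circ\rangle$. If each outer step uses an exact solution of (4), the outer objective values are nondecreasing and converge.*

*Proof:* Here $\mathcal X^l=\mathcal X$ is fixed, so for $l\ge1$, (5) iterates a continuous map of $\mathbf a$. Its fixed points are the sums $\mathbf x^\circ+\mathbf n^\circ$ such that

$$\mathbf x^\circ\in\mathcal X\cap\mathcal V,\qquad\mathbf n^\circ\text{ is normal to }\mathcal X\text{ at }\mathbf x^\circ,\qquad\Pi\mathbf n^\circ=\mathbf e/c.\tag{7}$$

Any such $\mathbf x^\circ$ is optimal, since $\langle\mathbf e,\mathbf x-\mathbf x^\circ\rangle=c\langle\mathbf n^\circ,\mathbf x-\mathbf x^\circ\rangle\le0$ on $\mathcal X\cap\mathcal V$.

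To see that a fixed point exists, take $\mathbf w=\bar{\mathbf w}$, $t=\bar t$, $q=2\bar q$ and $g=z=0$. This choice is feasible whenever $\eta_b<-\bar z_b^2/\bar t_b$ and each $\tau,\tau'$ exceeds the corresponding true interference by an amount in $(0,\sigma^2/B)$. So $\mathcal V$ meets the interior of $\mathcal X$. The maximum in (4) is attained by compactness, because $\tau=\tau'$ can be lowered to the true interference, which is bounded. For two convex sets with a common relative interior point, the normal cone of the intersection is the sum of the normal cones [10, Cor. 23.8.1]. At a maximizer, this gives (7).

Let tildes denote differences from a fixed point. Then

$$\tilde{\mathbf a}^{l+1}=\Pi\tilde{\mathbf x}^l+\Pi^\perp\tilde{\mathbf n}^l,\qquad-\Delta\mathbf a^l=\Pi^\perp\tilde{\mathbf x}^l+\Pi\tilde{\mathbf n}^l.$$

Normality gives $\langle\tilde{\mathbf x}^l,\tilde{\mathbf n}^l\rangle\ge0$, so

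$$\|\tilde{\mathbf a}^{l+1}\|^2+\|\Delta\mathbf a^l\|^2=\|\tilde{\mathbf x}^l\|^2+\|\tilde{\mathbf n}^l\|^2\le\|\tilde{\mathbf a}^l\|^2.\tag{8}$$

Hence $\mathbf a^l$ is bounded and $\Delta\mathbf a^l\to0$, so it has a cluster point that is a fixed point. Applying (8) to that point shows that $\mathbf a^l$ converges. Therefore $\mathbf x^l$ and $\mathbf n^l$ converge and $\mathbf r^l\to0$, which proves the assertions on the inner loop.

By (2), a solution of (4) satisfies (1) and is feasible for the next subproblem. The outer values are thus nondecreasing, and they are bounded by the power constraints because $q_{b_k}\ge\sigma^2$. ∎

### B. Convergence of Algorithm 2

For Algorithm 2, let $\pi_j\ge0$ be Lagrange multipliers of the linearized constraints in (3b), and set

$$\delta^l=\textstyle\sum_j\pi_jm_j^l|\beta_j^l-\beta_j^{l-1}|^2.\tag{9}$$

The existence of these multipliers is presupposed in [1]. If they do not exist, and always for Algorithm 1, set $\delta^l=0$. The expression printed in [1] has $|\mathbf h\mathbf w|^2/q$ in place of $\mathbf h\mathbf w/q$. By (2), the linearization gap intended there is the one in (9).

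**Lemma 1.** *For both algorithms, every $c>0$ and every $l\ge1$,*

$$\mathcal L^{l+1}-\mathcal L^l\le c\|\mathbf r^{l+1}\|^2-\tfrac c2\|\Delta\mathbf x^l\|^2-\tfrac c2\|\Delta\mathbf y^l\|^2-\delta^l.\tag{10}$$

Appendix A contains the proof. The lemma leads to the following corrected form of the claim.

**Theorem 2.** *Under the assumptions of Section III-A, the following hold.*

*(a) For any $c>0$, if a run of Algorithm 2 has $\sum_l\|\mathbf r^l\|^2<\infty$, then $\mathcal L^l$ converges and $\sum_l(\|\Delta\mathbf x^l\|^2+\|\Delta\mathbf y^l\|^2+\delta^l)<\infty$.*

*(b) Suppose that a run of either algorithm satisfies*

$$\|\Delta\boldsymbol\lambda^l\|\le d\,\|\Delta\mathbf x^l\|\quad\text{for all }l\ge1.\tag{11}$$

*Then (6) holds for $l\ge1$. If also $c>\sqrt2\,d$, then $(\mathcal L^l)_{l\ge1}$ is nonincreasing and convergent, and $\sum_l\|\mathbf r^l\|^2<\infty$.*

*Proof:* The iterates of Algorithm 2 satisfy (1), so

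$$\langle\mathbf e,\mathbf x^l\rangle\le U\triangleq P_0^{-1}\textstyle\sum_{b,k}\log(1+P_b\|\mathbf h_{b,b_k}\|^2/q_{\min}).$$

By (3c),

$$\mathcal L^l=-\langle\mathbf e,\mathbf x^l\rangle+\frac{\|\boldsymbol\lambda^l\|^2-\|\boldsymbol\lambda^{l-1}\|^2}{2c}+c\|\mathbf r^l\|^2 .$$

Summation gives $\sum_{l=1}^J\mathcal L^l\ge-JU-\|\boldsymbol\lambda^0\|^2/(2c)$ for every $J$. Hence $\mathcal L^l$ cannot tend to $-\infty$. For Algorithm 1, the same conclusion follows from Theorem 1.

In case (a), (10) shows that $\mathcal L^l+c\sum_{i>l}\|\mathbf r^i\|^2$ is nonincreasing. It therefore converges, and so does $\mathcal L^l$. Summing (10) gives the remaining assertion.

In case (b), substituting $c\|\mathbf r^{l+1}\|^2=\|\Delta\boldsymbol\lambda^l\|^2/c$ and (11) into (10) gives (6). For $c>\sqrt2\,d$, the sequence $\mathcal L^l$ is then nonincreasing and hence convergent. Summing (6) gives $\sum_l\|\Delta\mathbf x^l\|^2<\infty$, and (11) transfers this to the residuals. ∎

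### C. The Role of the Penalty Parameter

Condition (11) is the bound that [1] attributes to the indicator function. The next two results show that the hypotheses of Theorem 2 cannot be replaced by a large penalty.

**Proposition 1.** *There are a network with $B=3$ and $K=N=1$, a feasible initial point, and $c_0>0$ such that both algorithms, started with $\boldsymbol\lambda^0=\mathbf 0$, have $\mathcal L^3>\mathcal L^2$ for every $c\ge c_0$ and every choice of minimizers in (3b).*

The proof is in Appendix B, and its initialization follows [1, Sec. VI]. Taking $c>\max(c_0,\sqrt2\,d)$ contradicts (6) for any $d$ independent of $c$ and any $\delta^l\ge0$. Thus Lemmas 1 and 2 of [1] are both false.

**Proposition 2.** *There are a network with $B=K=N=2$ and $c_0>0$ with the following property. For every $c\ge c_0$, some feasible initial point, initial multiplier and choice of minimizers in (3b) give a run of Algorithm 2 with $q^l_{b_k}\ge\sigma^2/2$ and*

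$$\limsup_l\mathcal L^l-\liminf_l\mathcal L^l\ge1/c,\qquad\limsup_l\|\mathbf r^l\|\ge1/c .$$

The proof is in Appendix C.

*Remark 1.* In Proposition 2 the initial beamformers depend on $c$, and ties are broken unfavorably. The oscillation is of order $1/c$. The proposition refutes the guarantee in [1, Remark 3], but it is compatible with the numerical performance reported there.

## V. Conclusion

Algorithm 1 of [1], with exactly solved subproblems, converges in objective value for every penalty. The augmented Lagrangian of Algorithm 2 converges when the residuals are square summable and the denominators stay bounded away from zero. A large penalty alone ensures neither monotonicity nor convergence of Algorithm 2. We have not determined whether a particular initialization or tie-breaking rule restores its convergence on every network.

## Appendix A: Proof of Lemma 1

We use one elementary fact. If $F$ is an affine function plus $\frac c2\|\mathbf x\|^2$, and $\mathbf s^+$ minimizes $F$ over a convex set containing $\mathbf s$, then

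$$F(\mathbf s^+)\le F(\mathbf s)-\tfrac c2\|\mathbf x-\mathbf x^+\|^2.\tag{12}$$

This holds because the linear term in the expansion of $F(\mathbf s)$ about $\mathbf s^+$ is nonnegative.

Step (3a) minimizes $\mathcal L$ over $\mathbf y\in\mathcal V$, so by the same fact it lowers $\mathcal L$ by at least $\frac c2\|\Delta\mathbf y^l\|^2$. Since $\mathbf s^l\in\mathcal S^{l+1}$, step (3b) lowers it by at least $\frac c2\|\Delta\mathbf x^l\|^2$. Step (3c) raises it by exactly $c\|\mathbf r^{l+1}\|^2$. This proves (10) with $\delta^l=0$.

To obtain the term (9), put $G=\sum_j\pi_jG_j(\cdot\,;\mathbf s^l)$. By the definition of the multipliers, $\mathbf s^{l+1}$ minimizes $\mathcal L+G$ subject to (1b)–(1e), and $G(\mathbf s^{l+1})=0$. Since $\mathbf s^l\in\mathcal S(\mathbf s^{l-1})$, identity (2) gives $G(\mathbf s^l)\le-\delta^l$. Applying (12) to $\mathcal L+G$ therefore improves the decrease in step (3b) by $\delta^l$. ∎

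## Appendix B: Proof of Proposition 1

Both examples use $\epsilon=1/2$, $P_0=2$ and $P_b=1$. Let

$$M=\max_{0\le p\le1}\frac{\log(1+p)}{2+2p}=\frac{\log2}4 .$$

Given a unit $\kappa>0$, write $\hat{\mathbf x}=(\mathbf x-M\mathbf e)/\kappa$, and define $\hat{\mathbf y}$ and $\hat{\mathbf a}$ in the same way. Put $\hat{\mathbf n}=\mathbf n/\kappa$ and $\hat{\mathbf r}=\mathbf r/\kappa$. Then

$$\hat{\mathbf a}^{l+1}=\Pi\hat{\mathbf x}^l+\Pi^\perp\hat{\mathbf n}^l+\frac{\mathbf e}{c\kappa},\tag{13}$$

$$\frac{\mathcal L^l+BM}{c\kappa^2}=-\frac{\langle\mathbf e,\hat{\mathbf y}^l\rangle}{c\kappa}-\langle\hat{\mathbf n}^l,\hat{\mathbf r}^l\rangle+\frac12\|\hat{\mathbf r}^l\|^2.\tag{14}$$

Take $B=3$ and $K=N=1$, with direct power gains $\sigma^2,\sigma^2,3\sigma^2$ and all cross gains equal to $1$. Start from $w_b=1$, $\tau=\tau'=1$ and $\boldsymbol\lambda^0=\mathbf 0$, with equality throughout (1). Set $\kappa=M/27$. Below, $o(1)$ refers to $\min(\sigma,c)\to\infty$ and is uniform in the choice of minimizers.

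We claim that, up to $o(1)$, all interference coordinates of $\mathbf a^l$ and $\mathbf x^l$ equal $1$ for $l\le3$, and the EE coordinates are as follows.

| $l$ | $\hat{\mathbf a}^l$ | $\hat{\mathbf x}^l$ | $\hat{\mathbf n}^l$ |
|---|---|---|---|
| 0 | $(0,0,27)$ | $(0,0,27)$ | $(0,0,0)$ |
| 1 | $(9,9,9)$ | $(0,0,9)$ | $(9,9,0)$ |
| 2 | $(6,6,-3)$ | $(0,0,-3)$ | $(6,6,0)$ |
| 3 | $(1,1,-5)$ | $(0,0,-5)$ | $(1,1,0)$ |

Row 0 holds because the initial EEs tend to $(M,M,2M)$. Given row $l-1$, equation (13) gives $\hat{\mathbf a}^l$. It remains to show that $\mathbf x^l=\operatorname{proj}_{\mathcal H}\mathbf a^l+o(1)$, where $\mathcal H=\{\mathbf x:\eta_1,\eta_2\le M\}$.

In both algorithms $\mathbf x^{l-1}\in\mathcal X^l$, so $\|\mathbf x^l-\mathbf a^l\|\le\|\mathbf x^{l-1}-\mathbf a^l\|=O(1)$. Hence $q^l\ge\sigma^2-O(1)$, and (1) and (2) give $\eta_1^l,\eta_2^l\le M+o(1)$. Thus $\mathbf x^l$ lies within $o(1)$ of $\mathcal H$.

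Lowering the coordinate $\eta_3$ of $\mathbf x^{l-1}$ to its value in $\mathbf a^l$ gives a point of $\mathcal X^l$ within $o(1)$ of $\operatorname{proj}_{\mathcal H}\mathbf a^l$. So $\|\mathbf x^l-\mathbf a^l\|\le\operatorname{dist}(\mathbf a^l,\mathcal H)+o(1)$. Uniqueness of the nearest point of $\mathcal H$ now proves the claim.

Up to $o(1)$, the EE parts of $\hat{\mathbf r}^2$ and $\hat{\mathbf r}^3$ are $(3,3,0)$ and $(5,5,0)$. The right side of (14) therefore tends to $-27$ for $l=2$ and to $15$ for $l=3$. Consequently

$$\mathcal L^3-\mathcal L^2=c\kappa^2\,(42+o(1)).$$

Fixing a sufficiently large $\sigma$ proves the proposition. The first three residual norms exceed $0.02$, so the stopping tolerance $10^{-5}$ of [1] does not interrupt the run. ∎

## Appendix C: Proof of Proposition 2

Take $B=K=N=2$ and $\sigma^2=R=10^6$. The cross-cell channels are zero, and

$$\mathbf h_{b,b_1}=\sigma(1,0),\qquad\mathbf h_{b,b_2}=\sigma\sqrt{R/2}\,(0,1).$$

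Set $\kappa=1/(17c)$. All $O(\cdot)$ terms refer to $\kappa\to0$.

In the construction, a BS that nearly switches off its second user is held at an EE close to $M$ for several iterations. The two BSs take turns doing so.

*1) One local update.* Drop the BS index. Consider beamformers $\mathbf w_1=(u,0)^T$ and $\mathbf w_2=(0,v)^T$ with $u,v$ real, and put $q_k=\sigma^2+\tau'_k$. Suppose the linearization point also has this form, with $\bar u,\bar v,\bar z>0$ and $\bar t=4$. The largest permitted $g_1,g_2,z^2,\eta$ are, respectively,

$$\psi_1=\sigma^2\Big(\frac{2\bar uu}{\bar q_1}-\frac{\bar u^2q_1}{\bar q_1^2}\Big),\qquad\psi_2=\frac{R\sigma^2}2\Big(\frac{2\bar vv}{\bar q_2}-\frac{\bar v^2q_2}{\bar q_2^2}\Big),$$

$$\rho=\log(1+\psi_1)+\log(1+\psi_2),\qquad\Phi=\frac{\bar z}2\sqrt\rho-\frac{\bar z^2}8(1+u^2+v^2).$$

Other beamformer entries and imaginary parts only add power and interference. Hence the largest feasible $\eta$ for given $\tau'$ is the maximum $\Phi_{\max}$ of the concave function $\Phi$ over its domain in the unit disk.

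Say that a point has *type $\gamma$* if

$$v=\gamma\sqrt{8\kappa/R},\quad u=\sqrt{1-v^2},\quad t=4,\quad g_k=\psi_k,\quad z=\sqrt\rho .$$

Write $\hat\Phi=(\Phi-M)/\kappa$.

**Lemma 2.** *Let the linearization point have type $\bar\gamma\in(0,7]$, with $|\bar q_k-\sigma^2|\le101\kappa$ and $\bar z^2=\log2+O(\kappa)$. Let $|\hat\tau'_k|\le101$. For sufficiently small $\kappa$:*

*(i) At a point of type $\gamma\in(0,7]$, we have $z^2=\log2+O(\kappa)$ and $|\hat\Phi-(2\gamma\bar\gamma-\bar\gamma^2)|\le10^{-4}$.*

*(ii) $\Phi_{\max}$ is attained at a point of type $R\bar\gamma(1+O(\kappa))$, where $-1/R\le\partial\Phi/\partial\tau'_k\le0$.*

*Proof:* At a point of type $\gamma$,

$$\psi_1=1-\kappa(8\gamma^2+\hat\tau'_1)/R+O(\kappa^2),\qquad\psi_2=4\kappa(2\gamma\bar\gamma-\bar\gamma^2)+O(\kappa^2).$$

Thus $\rho=\log2+O(\kappa)$. Since $\Phi=\rho/4-(\sqrt\rho-\bar z)^2/4$, we obtain

$$\hat\Phi=2\gamma\bar\gamma-\bar\gamma^2-(\gamma^2+\hat\tau_1'/8)/R+O(\kappa).$$

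This proves (i), because $|\gamma^2+\hat\tau_1'/8|<62$.

For (ii), first maximize $\rho$ over the disk. Both partial derivatives are positive, so the maximizer lies on the circle, with $u,v>0$ and

$$\frac vu=\frac{\partial_v\rho}{\partial_u\rho}=\frac{R\bar v\,\bar q_1(1+\psi_1)}{2\bar u\,\bar q_2(1+\psi_2)}.$$

On the disk, $\psi_1\le1+O(\kappa)$ and $\psi_2=O(\sqrt\kappa)$, so $v=O(\sqrt\kappa)$. This improves the estimates to $\psi_1=1+O(\kappa)$ and $\psi_2=O(\kappa)$, and gives $v=R\bar v(1+O(\kappa))$. At this point $\nabla\rho=(1+O(\kappa))(u,v)$, so

$$\nabla\Phi=\big(\tfrac14(1-\log2)+O(\kappa)\big)(u,v).$$

This is an outward normal to the disk, so the point also maximizes $\Phi$. Finally, $\partial\Phi/\partial\tau'_1=-1/(8R)+O(\kappa)$, while $\partial\Phi/\partial\tau'_2$ is negative and $O(\kappa)$. ∎

Since $\rho$ does not involve $\bar z$, the constant in the estimate for $z^2$ does not depend on the one for $\bar z^2$. The lemma can therefore be applied at successive iterations with uniform constants.

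*2) The run.* Start with $\hat{\mathbf x}^0=\mathbf 0$ and $q_k=\sigma^2$. Give BS 1 type $6R^{-8}$ and BS 2 type $6$, each relative to its own linearization. This point satisfies (1), because $(2-v^2)(1+Rv^2/2)\ge2$. Take the EE multipliers to be $(1,-13/17)$ and all others to be zero. The EE part of $\hat{\mathbf n}^0$ is then $(0,30)$.

The run consists of blocks of eight iterations, and the BSs exchange roles after each block. In the first block, BS 1 always selects the maximizer in Lemma 2(ii). BS 2 selects the types in the table for $l\le7$ and the maximizer for $l=8$. The table also lists reference values $(A_1,A_2)$ for the EE part of $\hat{\mathbf a}^l$.

| $l$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $A_1$ | 2 | 34 | 50 | 50 | 42 | 34 | 30 | 30 |
| $A_2$ | 32 | 32 | 16 | 0 | −8 | −8 | −4 | 0 |
| type $\gamma$ of BS 2 | 6 | 6 | 5 | 3 | 1 | 1 | $6R^{-9}$ | maximizer |
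| $2\gamma\bar\gamma-\bar\gamma^2$, rounded | 36 | 36 | 24 | 5 | −3 | 1 | −1 | 0 |

After taking type $6R^{-9}$, a BS selects the maximizer nine times in succession and reaches type $6(1+O(\kappa))$. It then follows the prescribed types again, so errors in the types do not accumulate. In each maximizing step, $\bar\gamma\le7/R$ and $\gamma\le7$. Lemma 2(i) then gives

$$|\hat\Phi_{\max}|\le2\cdot10^{-4}.\tag{15}$$

We prove by induction that these selections solve (3b) and that the following bounds hold.

- The EE part of $\hat{\mathbf a}^l$ is at distance $E_l\le3\cdot10^{-3}$ from its reference value.
- For each matched pair $(\tau,\tau')$, the corresponding entries $(C,D)$ of $\hat{\mathbf a}^l$ satisfy $|C|\le2\cdot10^{-4}$ and $0\le D\le2\cdot10^{-4}$.

For $l=1$, (13) gives $E_1=C=D=0$.

*3) The selections are minimizers.* By the preceding iteration, or by the initialization, $\|\hat{\mathbf x}^{l-1}\|\le33$. Also $\|\hat{\mathbf a}^l\|\le53$. Since $\mathbf x^{l-1}\in\mathcal X^l$, we get $\|\hat{\mathbf n}^l\|\le100$. Hence the projection $\mathbf x^l$ has $|\hat\tau'_k|\le101$, and Lemma 2 applies.

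At each BS, the projection satisfies $\hat\eta=\min(\hat a_\eta,\hat\Phi_{\max})$, with $\Phi_{\max}$ evaluated at its own $\tau'$. Selecting the maximizer is always allowed. At the prescribed steps, the last row of the table exceeds $A_2$ by at least $3$. Lemma 2(i) then shows that $\hat\eta=\hat a_\eta$ and that the prescribed type is feasible with this same $\mathbf x^l$. It is therefore a minimizer too. In all cases the EE part of $\hat{\mathbf x}^l$ is within $E_l+3\cdot10^{-4}$ of $(0,A_2)$.

*4) The interference coordinates.* Since the cross-cell channels vanish, $\hat\tau=\max(C,0)$. Hold $(u,v)$ at the maximizer of $\Phi$. Optimality of the projection in $\tau'$ gives

$$f\triangleq\hat n_{\tau'}=-\hat n_\eta\,\partial\Phi/\partial\tau'\in[0,10^{-4}].$$

Equation (13) becomes

$$C^+=(C+D)/2-f,\qquad D^+=(|C|+D)/2,$$

which preserves the stated bounds. If $\tau'\ge0$ is imposed, all interference coordinates simply remain zero, since increasing $\tau'$ cannot increase $\Phi$.

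*5) The EE coordinates.* Write (13) as

$$\hat{\mathbf a}^{l+1}=\Pi^\perp\hat{\mathbf a}^l+(\Pi-\Pi^\perp)\hat{\mathbf x}^l+17\mathbf e .$$

The map $\Pi-\Pi^\perp$ is an isometry. By (15), replacing $\hat\Phi_{\max}$ by zero in the maximizing steps changes the EE part of the result by less than $3\cdot10^{-4}$. After this replacement, the update for $l\le7$ is

$$(a_1,a_2)\mapsto\Big(17+\frac{a_1+a_2}2,\ 17+\frac{a_2-a_1}2\Big).\tag{16}$$

It sends each reference value to the next and multiplies distances by $1/\sqrt2$. Hence $E_{l+1}\le E_l/\sqrt2+3\cdot10^{-4}\le2.5\cdot10^{-3}$.

For $l=8$, the update is (16) if $a_2\le0$, and otherwise it is

$$(a_1,a_2)\mapsto\Big(17+\frac{a_1-a_2}2,\ 17+\frac{a_2-a_1}2\Big).$$

Both maps are nonexpansive and send $(30,0)$ to $(32,2)$, which is the first reference value with the BSs exchanged. So $E_9\le E_8+3\cdot10^{-4}\le3\cdot10^{-3}$. The same argument applies to every later block, which completes the induction.

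*6) The oscillation.* At the second iteration of a block, the reference EE parts are $\hat{\mathbf n}=(34,0)$, $\hat{\mathbf r}=(-32,0)$ and $\hat{\mathbf y}=(32,32)$, up to exchange of the BSs. The right side of (14) is then $512$. At the fourth iteration they are $\hat{\mathbf n}=(50,0)$ and $\hat{\mathbf r}=\hat{\mathbf y}=(0,0)$, and the right side is $0$.

The errors bounded above change either value by less than $2$. Thus

$$\limsup_l\mathcal L^l-\liminf_l\mathcal L^l\ge508\,c\kappa^2=\frac{508}{289\,c}>\frac1c .$$

Moreover, $\|\mathbf r^l\|\ge31\kappa>1/c$ at the second iteration of every block, and $q^l_{b_k}\ge\sigma^2-101\kappa\ge\sigma^2/2$ throughout. ∎
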